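# Gradient Descent Overfits Like the Worst ERM on Every Convex Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case excess risk of full-batch projected Gradient Descent (GD) with its standard step size, for convex Lipschitz losses on an arbitrary convex domain. Livni (2024) showed that on the Euclidean ball GD does no better than the worst empirical risk minimizer. We prove this for every compact convex domain, every initial point and every number of iterations. Hence no choice of constraint set gives GD more than a polylogarithmic advantage. The result follows from a lower bound in which the local metric entropy of the domain replaces the dimension. Its main ingredient is geometric: every convex set contains two large, nearly orthogonal configurations, and oscillating in one of them drives GD to any prescribed point of the other.

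## 1 Introduction

In Stochastic Convex Optimization (SCO), a learner sees $m$ independent convex Lipschitz losses and tries to minimize their expectation over a convex domain. The model is a useful test case for overparameterized learning because two algorithms with the same training error can generalize very differently. Stochastic gradient descent and regularized risk minimization have excess risk $O(1/\sqrt m)$ in any dimension, whereas an empirical risk minimizer (ERM) may overfit [13]. On the Euclidean ball of $\mathbb R^d$, the worst ERM has excess risk $\tilde\Theta(d/m+1/\sqrt m)$, by results of Feldman [6] and of Carmon, Livni and Yehudayoff [5].

A sequence of works has located Gradient Descent (GD) between these extremes. Bassily, Feldman, Guzmán and Talwar [3] showed that GD generalizes if it takes many very small steps. For the usual step size, Amir, Koren and Livni [1] proved that it overfits in exponential dimension, and Schliserman, Sherman and Koren [11] reduced the dimension to quadratic. Livni [8] then proved that $T\le d^3$ steps of size $\eta$ can incur excess risk $\Omega(\min\{d/m,1\}\min\{\eta\sqrt T,1\})$. This matches the worst ERM when $\eta=1/\sqrt T$. More recently, Burla and Livni [4] obtained lower bounds for long training in linear dimension.

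All these lower bounds are proved on the Euclidean ball, where the rate in [8] cannot be improved. The comparison with ERM, however, makes sense on any domain, and it could plausibly fail elsewhere. To defeat an ERM, a bad point only has to exist. To defeat GD, a convex loss must also lead the iterates to that point, and the known constructions use many orthogonal directions to do so. A general domain may not offer them. For example, a $k$-dimensional Euclidean ball inside the $\ell_1$ ball has radius $O(1/\sqrt k)$, so planting the instance of [8] there gives only $1/\sqrt m$. Yet an ERM can have constant excess risk on the $\ell_1$ ball of dimension $2^m$.

We show that the comparison holds on every domain. Let $h_W(s)$ be the local entropy of the domain $W$ at scale $s$. Informally, Theorem 1 states that

$$
\text{Excess risk of GD on }W=\tilde\Omega\left(\sup_{s\le\eta\sqrt T}\ s\cdot\min\left\{\frac{h_W(s)}m,1\right\}\right).
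$$

The factor $s$ is the distance over which the sample can steer GD. The second factor is the probability that a fresh example penalizes the point reached. On the ball, $h_W(s)$ is of order $d$ at all small scales, and we recover the bound of [8]. For $\eta=1/\sqrt T$ every scale is allowed. The same expression, together with the usual $1/\sqrt m$ and $1/\sqrt T$ terms, then bounds the worst ERM from above up to a logarithm.

## 2 Background

Throughout, $W\subset\mathbb R^d$ is a compact convex set of Euclidean diameter $1$, and $B$ is the Euclidean unit ball. The letters $c,C$ denote positive absolute constants that may change from line to line. An *instance* is a distribution $D$ on a finite set, together with a convex $1$-Lipschitz function $f(\cdot,z):\mathbb R^d\to\mathbb R$ for each $z$ in that set. A *first order oracle* selects a subgradient $\mathcal O_z(w)\in\partial f(w,z)$ for every $w$ and $z$.

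### Learning

Given $S\sim D^m$, write $F(w)=\mathbb E_z f(w,z)$ and $F_S(w)=\frac1m\sum_{z\in S}f(w,z)$. The excess risk of $w$ is $F(w)-\min_WF$.

**Empirical Risk Minimization.** An $\varepsilon$-ERM returns a point $w_S\in W$ with $F_S(w_S)\le\min_WF_S+\varepsilon$. Let $\mathcal E_{\rm ERM}(\varepsilon)$ be the supremum of the expected excess risk over all instances and all $\varepsilon$-ERMs.

### Gradient Descent

Fix $w_0\in W$, $T\ge1$ and $0<\eta\le1$. GD computes

$$
w_{t+1}=\Pi_W\Big[w_t-\frac\eta m\sum_{z\in S}\mathcal O_z(w_t)\Big],\qquad w_S^{\rm GD}=\frac1T\sum_{t=1}^Tw_t,
$$

where $\Pi_W$ is the Euclidean projection. By the standard analysis, it is an $\varepsilon$-ERM with $\varepsilon=\frac\eta2+\frac1{2\eta T}$. We give GD the best oracle for each instance and define

$$
\mathcal E_{\rm GD}=\sup_{f,D}\ \inf_{\mathcal O}\ \mathbb E\big[F(w_S^{\rm GD})-\min_WF\big].
$$

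Two standard bounds hold on every domain (see Appendix C):

$$
\mathcal E_{\rm GD}\ge\frac1{16}\min\Big\{1,\frac1{\eta T}\Big\},\qquad \mathcal E_{\rm GD}\ge\frac1{32\sqrt m}.\tag{1}
$$

### Metric entropy

A set is *$s$-separated* if its distinct points are at distance at least $s$. An *$s$-cluster* is an $s$-separated set of diameter at most $4s$. The *local entropy* $h_K(s)$ of a compact convex set $K$ is the natural logarithm of the size of its largest $s$-cluster. Shrinking a cluster towards a point of $K$ shows that $h_K$ is non-increasing.

Let $\mathcal N(K,K')$ be the least number of translates of $K'$ that cover $K$. The $k$-th *entropy number* of $W$ is $e_k=\inf\{t:\mathcal N(W,tB)\le2^{k-1}\}$.

A maximal $t$-separated subset of the intersection of $K$ with a ball of radius $2t$ is both a $t$-cluster and a $t$-net. Hence $\mathcal N(K,tB)\le e^{h_K(t)}\mathcal N(K,2tB)$. Iterating gives

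$$
\ln\mathcal N(K,tB)\le\sum_{j\ge0}h_K(2^jt),\qquad \ln\mathcal N(K,tB)\le h_K(t)\lceil\log_2(1/t)\rceil,\tag{2}
$$

where the second inequality assumes $\operatorname{diam}K\le1$ and $t<1$.

We also use the duality theorem of Artstein, Milman and Szarek [2, Theorem 1]. There is an absolute constant $C_0\ge1$ such that for every origin-symmetric convex body $J$, with polar body $J^\circ$, and every $t>0$,

$$
\mathcal N(B,C_0tJ^\circ)\le\mathcal N(J,tB)^{C_0}.\tag{3}
$$

## 3 Main Result

**Theorem 1.** *For every $W$, $w_0$, $m$, $T$ and $\eta$ as above, and every $0<s\le\eta\sqrt T$,*

$$
\mathcal E_{\rm GD}\ge\frac cL\cdot s\cdot\min\Big\{\frac{h_W(s)}m,1\Big\},\qquad
L=\begin{cases}1&T\ge m,\\ \log_2^6(2T)&T<m.\end{cases}
$$

The domain need not be symmetric, the initial point may lie on its boundary, and no coordinates are added to it. The same proof applies to the last iterate and to any suffix average.

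To compare GD with ERM we use the following upper bound. It is a routine multiscale version of the argument in [5].

**Proposition 2.** $\displaystyle \mathcal E_{\rm ERM}(\varepsilon)\le6\varepsilon+\frac6{\sqrt m}+18\int_0^1\min\Big\{1,\frac{\ln\mathcal N(W,tB)}m\Big\}\,dt.$

Together, the two bounds show that GD is as bad as the worst algorithm with the same guarantee on its training error.

**Corollary 3.** *Let $\eta=1/\sqrt T$. For every $W$, $w_0$, $m$ and $T$,*

$$
\frac{c}{\log_2^7(2m)}\ \mathcal E_{\rm ERM}(1/\sqrt T)\ \le\ \mathcal E_{\rm GD}\ \le\ \mathcal E_{\rm ERM}(1/\sqrt T).
$$

*When $T\ge m$, the exponent $7$ can be replaced by $1$.*

For many domains the rate is determined up to a constant.

**Corollary 4.** *Let $\eta=1/\sqrt T$ and $T\ge m$. Then*

$$
c\Big(e_m+\frac1{\sqrt m}\Big)\le\mathcal E_{\rm GD}\le C\Big(\frac1m\sum_{k=1}^me_k+\frac1{\sqrt m}\Big).
$$

Proposition 2 and both corollaries are proved in Appendix B. The table gives examples in the regime of Corollary 4, with each domain scaled to diameter $1$.

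| Domain | Range | Order of $\mathcal E_{\rm GD}$ |
|---|---|---|
| Euclidean ball or cube in $\mathbb R^d$ | $m\ge d$ | $d/m+1/\sqrt m$ |
| $\ell_p$ ball in $\mathbb R^d$, fixed $1\le p<2$ | $\log d\le m\le d$ | $\big(\log(1+d/m)/m\big)^{1/p-1/2}$ |
| Trace-norm ball of $n\times n$ matrices | $n\le m\le n^2$ | $\sqrt{n/m}$ |

The first row follows from Theorem 1 and Proposition 2, since $h_W(1/2)\ge cd$ and $\mathcal N(W,tB)\le(3/t)^d$. The other two follow from Corollary 4 and the entropy numbers computed in [12] and [7].

### 3.1 Discussion

Theorem 1 separates two effects that a constraint might have. It can remove bad points from the domain, which helps every ERM. It might also obstruct the path of GD to the bad points that remain. In the worst case, the second effect is worth at most logarithmic factors.

**Small steps.** The need for about $1/\varepsilon^4$ iterations, proved for the ball in [1, 8], also extends to every domain. Suppose that $h_W(s)\ge m$ and $\mathcal E_{\rm GD}\le\varepsilon<cs/L$. Theorem 1 at scale $\min\{s,\eta\sqrt T\}$ gives $\eta\sqrt T=O(L\varepsilon)$, while (1) gives $\eta T=\Omega(1/\varepsilon)$. Hence $T=\Omega(1/(L^2\varepsilon^4))$. For this the domain only needs large entropy at a scale close to the target accuracy. We do not claim a matching upper bound for every step size.

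**Logarithmic factors.** On the ball, Lemma 6 below gives Theorem 1 with $L=1$ for all $T$, because the ball contains two large orthogonal sections. In general we lose logarithms when constructing a substitute for these sections, and one more when summing over scales.

**Open Question 5.** For $\eta=1/\sqrt T$, is $\mathcal E_{\rm GD}\ge c\,\mathcal E_{\rm ERM}(1/\sqrt T)$ on every convex domain?

## 4 Technical Overview

We start from Feldman's construction [6]. Take $e^k$ targets, each at distance about $s$ from the convex hull of the others. Let every example penalize each target independently with probability about $\min\{k/m,1/2\}$. Typically some target is penalized by no training example, and it has excess risk about $s\min\{k/m,1\}$.

As in [1, 11, 8], we must lead GD to that target. From [8] we borrow the idea of writing a hash of the sample into a tiny displacement and using strict convexity along it to break ties. The new problem is to carry out the journey inside $W$.

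### Steering by oscillation

Suppose first that $w=(x,y)$ has two orthogonal blocks. Let $v_i$ be the unit directions of the targets, and let $\xi_i$ be well-separated unit vectors in the second block. Consider

$$
\max_i\ \big\{|\langle\xi_i,y\rangle|-\langle v_i,x\rangle/\sqrt T\big\}.
$$

Once $y=\eta\xi_i/2$, it bounces between $\pm\eta\xi_i/2$. This keeps the $i$-th term active by a margin of order $\eta$. Meanwhile $x$ drifts along $v_i$, and the margin lasts until $\|x\|$ is of order $\eta\sqrt T$.

This argument needs the bouncing directions to be almost orthogonal to *all* the targets. The next definition records what is required. Fix $\kappa=1280\,C_0$.

**Definition.** An *$a$-frame* is a finite set $Y$, partitioned into pairs $\{y,y^*\}$, such that

$$
\langle y-y^*,\,y'-y\rangle\le-a^2\qquad\text{for all distinct }y,y'\in Y.
$$

A pair of finite sets $(X,Y)$ is an *$(s,k)$-split* if the following hold with $a=s/\sqrt T$:

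1. $X$ is $s$-separated, $\operatorname{diam}X\le\kappa s$, and $|X|\ge e^k$.
2. $Y$ is an $a$-frame with at least $e^k$ pairs, and $\operatorname{diam}Y\le\kappa a$.
3. $|\langle y-y^*,x-x'\rangle|\le\kappa a^2$ for all $y\in Y$ and $x,x'\in X$.

Shrinking an $(s,k)$-split by a factor $t\le1$ gives a $(ts,k)$-split.

### 4.1 From a split to a lower bound

Since $W$ has diameter $1$, there is a unit vector $u$ with $w_0+u/2\in W$. We fix it and reserve this direction for reaching the split and storing the hash.

**Lemma 6.** *Let $k>0$ and $s\le\eta\sqrt T$. Suppose the intersection of $W$ with some hyperplane orthogonal to $u$ contains an $(s,k)$-split. Then $\mathcal E_{\rm GD}\ge cs\min\{k/m,1\}$.*

### 4.2 Every convex set splits

**Lemma 7.** *Let $X_0$ be an $s$-separated set with $\operatorname{diam}X_0\le8s$ and $|X_0|\ge e^k$, and let $\Lambda=\lceil\log_2T\rceil$. Then $\operatorname{conv}X_0$ contains*

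*(a) a $(cs,ck)$-split, if $C\le k\le T$;*

*(b) a $(cs/\Lambda^4,ck/\Lambda^2)$-split, if $T\ge C$ and $k\ge C\Lambda^2$.*

The proof uses two elementary claims, proved in Appendix A. The first makes the targets orthogonal to a given subspace at little cost. The second finds frames.

**Claim 1.** *Let $X$ be $s$-separated with diameter at most $8s$, and let $H$ be a subspace. Then $\operatorname{conv}X$ contains an $(s/2)$-separated set of at least $e^{-3\dim H}|X|$ points whose differences are orthogonal to $H$.*

**Claim 2.** *An $a$-separated set $Y_0$ of diameter at most $\beta a$, where $\beta\ge1$, contains an $(a/2)$-frame with at least $\lfloor|Y_0|/2\rfloor/(2\beta^2)$ pairs.*

When $k\le T$, the frame is small enough to fit in a low-dimensional parallelepiped spanned by points of $X_0$, and Claim 1 finishes the proof.

When $k>T$ it may not fit, and we use a dichotomy. If the entropy grows quickly below the scale of the frame, duality and the pigeonhole principle give many points whose differences are almost orthogonal to the whole set. If the entropy grows slowly, we show that the projection of a Gaussian vector onto a suitable subset has a large linear part. Averaging away the nonlinear part gives a frame whose bouncing directions lie very close to a low-dimensional subspace, and Claim 1 applies again.

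## 5 Proof of Theorem 1

We may assume $s\le1$, since otherwise $h_W(s)=0$. Let $k=\min\{h_W(s),m\}$. Apply Claim 1 to a largest $s$-cluster of $W$, with $H=\mathbb Ru$. We obtain an $(s/2)$-separated set $X_0\subset W$ of diameter at most $4s$ and size at least $e^{k-3}$. It lies in a hyperplane orthogonal to $u$, and so does its convex hull.

Suppose $T\ge m$. If $k\le C$, the theorem follows from (1). Otherwise Lemma 7(a) gives a $(cs,ck)$-split, and Lemma 6 gives $\mathcal E_{\rm GD}\ge csk/m$.

Suppose $T<m$. If $T\le C$ or $k\le C\Lambda^2$, the theorem again follows from (1). Otherwise Lemmas 7(b) and 6 give $\mathcal E_{\rm GD}\ge csk/(m\Lambda^6)$. ∎

### 5.1 Proof of Lemma 6

Since $|X|\ge2$, we have $s\le1$. By (1) we may assume that $k$ and $\eta T$, and hence $T$, exceed any given absolute constant. Write $a=s/\sqrt T\le\eta$, and set

$$
\theta=\frac1{100\kappa},\qquad\zeta=\frac1{256\kappa^2},\qquad n=\lceil\zeta T\rceil,\qquad\rho=\theta a,\qquad r=\theta_1s,\qquad\mu=\frac r{32\kappa}.
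$$

Here $\theta_1\le\theta$ is a small absolute constant, chosen below.

**Placing the split.** Fix $x^\circ\in X$ and $y^\circ\in Y$, and move the origin to the point

$$
\theta x^\circ+\theta y^\circ+(1-2\theta)w_0+u/4.
$$

Replace $X$ by $\theta_1(X-x^\circ)$ and $Y$ by $\theta(Y-y^\circ)$. Both sets now lie in $u^\perp$ and contain $0$. Since $W$ is convex and has diameter $1$,

$$
\operatorname{conv}X+\operatorname{conv}Y+[-\tfrac18,\tfrac18]\,u\subset W,\qquad\|w_0+u/4\|\le2\theta.\tag{4}
$$

The set $X$ is $r$-separated with diameter at most $\kappa r$, and $Y$ is a $\rho$-frame with diameter at most $\kappa\rho$.

By the pigeonhole principle, there are $N=\lceil e^{k/2}\rceil$ points $x_1,\dots,x_N\in X$ whose squared norms differ by at most $r^2/2$. Define the targets $v_i=x_i+\kappa ru$. Each is within $45^\circ$ of $u$ and has norm in $[\kappa r,2\kappa r]$. For $j\ne i$,

$$
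\langle v_i,v_j-v_i\rangle=\tfrac12\big(\|x_j\|^2-\|x_i\|^2-\|x_i-x_j\|^2\big)\le-r^2/4.\tag{5}
$$

Assign a different pair $\{y_i,y_i^*\}$ of the frame to each $i$.

Property 3 of a split gives $|\langle y-y^*,v_j\rangle|\le\theta\theta_1\kappa a^2$. Also $r^2/n\le\theta_1^2a^2/\zeta$. We can therefore fix $\theta_1$ so that, for all $y$ and $j$,

$$
|\langle y-y^*,v_j\rangle|\le\rho^2/8,\qquad12\kappa^2r^2/n\le\rho^2/8.\tag{6}
$$

Since $T$ is large, we also have $\kappa\rho\le\mu/2$ and $2r/n\le\rho$.

GD will first walk to the point $p=-3\kappa\rho u$. It will do so in $t_0=\lceil1/\eta\rceil$ steps, each approximately equal to $b=(p-w_0)/t_0$. By (4), $p-w_0$ is within distance $0.05$ of $u/4$. Hence $b$ is within $45^\circ$ of $u$, and

$$
10\kappa\rho\le\eta/10\le\|b\|\le0.3\eta.\tag{7}
$$

**The distribution.** An example $z$ is a subset of $[N]$ that contains each index independently with probability

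$$
\pi=\min\Big\{\frac12,\frac{\ln N}{2m}\Big\}\ge\frac14\min\Big\{\frac km,1\Big\}.
$$

Call a sample $S$ *good* if some index belongs to none of its examples, and let $i(S)$ be the least such index. Each index is missed independently, with probability $(1-\pi)^m\ge e^{-2\pi m}\ge1/N$. So $S$ is good with probability at least $1/2$.

Enumerate the subsets of $[N]$, and give the $j$-th subset $z$ the weight $\alpha_z=\gamma(m+1)^{-j}$, where $\gamma>0$ is sufficiently small. Then $\alpha_S=\frac1m\sum_{z\in S}\alpha_z$ determines $S$ as a multiset.

**The loss.** For every example $z$, good multiset $S$ of size $m$, index $i$ and point $y\in\{y_i,y_i^*\}$, define

$$
\begin{aligned}
R_z(w)&=-\langle b+\alpha_zu/t_0,\ w-p\rangle-\|b\|^2/2,\\
Q_S(w)&=3\kappa^2\rho^2-\langle y_{i(S)}-p,\ w-p\rangle+\alpha_S\langle u,w-p\rangle-\alpha_S^2/2,\\
P_y(w)&=\langle y-y^*,w-y\rangle+\frac1n\max\Big\{0,\big\langle v_i,\ (1-\tfrac1{2n})v_i+y-w\big\rangle\Big\},\\
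\ell_i(w)&=\frac{\langle v_i,w-v_i\rangle+r^2/8}{4\kappa r}.
\end{aligned}
$$

The loss is

$$
f(w,z)=\frac1\eta\max\Big\{R_z(w),\ \max_{S'}Q_{S'}(w),\ \max_yP_y(w)\Big\}+\max\Big\{0,\ \max_{i\in z}\ell_i(w)\Big\}.
$$

Here $S'$ ranges over all good multisets, so $f$ does not depend on the sample drawn. It is convex. The functions $R_z$, $Q_S$ and $P_y$ have Lipschitz constants at most $0.3\eta+\gamma$, $4\kappa\rho+\gamma$ and $2\kappa\rho$, all below $\eta/2$. Each $\ell_i$ is $\frac12$-Lipschitz. Thus $f$ is $1$-Lipschitz.

By (6), the second summand of $P_y$ lies in $[0,\rho^2/8]$ whenever $\|w\|\le3\kappa r$.

**The trajectory.** Let $S$ be good and $i=i(S)$. We claim that, for every oracle,

$$
\begin{aligned}
w_t&=w_0+t(b+\alpha_Su/t_0)&&(0\le t\le t_0),\\
w_{t_0+1+l}&=\min\{l/n,1\}\,v_i+\begin{cases}y_i&l\text{ even}\\ y_i^*&l\text{ odd}\end{cases}&&(l\ge0).
\end{aligned}\tag{8}
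$$

These points lie in $W$ by (4) and convexity, so the projection plays no role. We identify the active piece of $f$ at each of them. Except where stated, we take $\gamma=0$ and prove strict inequalities. There are finitely many of these, so they persist for small $\gamma>0$.

*The penalty is inactive.* Since $v_j$ and $b$ are within $45^\circ$ of $u$, the points $w_0,\dots,w_{t_0}$ and $0$ satisfy $\langle v_j,w\rangle\le0$. So $\ell_j\le-\mu$ at these points, for all $j$. If $j\ne i$, then (5) gives $\ell_j(v_i)\le-\mu$. Hence $\ell_j(\lambda v_i+y)\le-\mu+\kappa\rho/2<0$ for $\lambda\in[0,1]$ and $y\in Y$. No training example contains $i$, so for $z\in S$ the second term of $f(\cdot,z)$ vanishes near every point of (8).

*Walking.* Let $w=p-jb$ with $1\le j\le t_0$. Then $R_z(w)\ge j\|b\|^2/2$. At $p$ we have

$$
Q_{S'}(p)=3\kappa^2\rho^2,\qquad P_y(p)\le\kappa^2\rho^2+\rho^2/8\le2\kappa^2\rho^2.\tag{9}
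$$

By the Lipschitz bounds and (7), these pieces are at most $3\kappa^2\rho^2+4\kappa\rho j\|b\|\le0.43\,j\|b\|^2$ at $w$. So $R_z$ alone is active. Averaging its gradient over $S$ gives the first line of (8).

*Choosing the target.* At $p$, the pieces $Q_{S'}$ strictly exceed all others, by (9) and $R_z(p)<0$. To compare them with each other, take $\gamma>0$, so that $w_{t_0}=p+\alpha_Su$. Since $y_{i(S')}\perp u$,

$$
Q_{S'}(w_{t_0})=Q_S(w_{t_0})-(\alpha_S-\alpha_{S'})^2/2.
$$

So $Q_S$ alone is active, and the next iterate is $w_{t_0}+(y_i-p)-\alpha_Su=y_i$.

*Bouncing.* Let $w=\lambda v_i+y$, with $\lambda\in\{0,\frac1n,\dots,1\}$ and $y\in\{y_i,y_i^*\}$. By (6) and the frame property,

$$
P_y(w)\ge-\rho^2/8,\qquad P_{y'}(w)\le-\rho^2+\rho^2/4\quad(y'\ne y).
$$

Next, $w-p=(3\kappa\rho+\lambda\kappa r)u+(\lambda x_i+y)$. The last summand is orthogonal to $u$ and has norm at most $\lambda\kappa r+\kappa\rho$. So $w-p$ is within $45^\circ$ of $u$, which gives $R_z(w)\le-\|b\|^2/2\le-50\kappa^2\rho^2$. The same decomposition gives

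$$
Q_{S'}(w)\le3\kappa^2\rho^2-3\kappa\rho(3\kappa\rho+\lambda\kappa r)+\kappa\rho(\lambda\kappa r+\kappa\rho)\le-5\kappa^2\rho^2.
$$

Thus $P_y$ alone is active. The inner product in its second summand equals $(1-\frac1{2n}-\lambda)\|v_i\|^2$. Its gradient is therefore $y-y^*-v_i/n$ if $\lambda<1$, and $y-y^*$ if $\lambda=1$.

Every training loss is differentiable at every visited point, so (8) holds for all oracles.

**The excess risk.** Let $\tilde w=\frac1T\sum_{t=t_0+1}^Tw_t$. Then $\|w_S^{\rm GD}-\tilde w\|\le t_0/T\le2/(\eta T)$. By (8), $\tilde w=\bar\lambda v_i+\bar y$, where $\bar y\in\operatorname{conv}Y$ and $0\le1-\bar\lambda\le(t_0+n)/T\le2\zeta$. Since $\ell_i(v_i)=\mu$,

$$
\ell_i(\tilde w)\ge\mu-2\zeta\kappa r-\kappa\rho/2\ge\mu/2.
$$

Also $P_{y_i}(\tilde w)\ge-2\kappa^2\rho^2$, whereas $f(p,z)\le3\kappa^2\rho^2/\eta$ for every $z$. A fresh example contains $i$ with probability $\pi$, and $5\kappa^2\rho^2\le1/T$. So on every good sample,

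$$
F(w_S^{\rm GD})-F(p)\ge\frac{\pi\mu}2-\frac3{\eta T}.
$$

Excess risk is nonnegative on the other samples, so $\mathcal E_{\rm GD}\ge\frac{\pi\mu}4-\frac3{2\eta T}$. Adding $24$ times the bound $\mathcal E_{\rm GD}\ge\frac1{16\eta T}$ from (1) yields

$$
\mathcal E_{\rm GD}\ge\pi\mu/100\ge cs\min\{k/m,1\}.\qquad∎
$$

### 5.2 Proof of Lemma 7

Rescale so that $s=1/8$. Then $K=\operatorname{conv}X_0$ has diameter at most $1$. In this subsection $a=1/\sqrt T$.

**Part (a).** Let $j=\lfloor k/6\rfloor$. Suppose $X_0$ were within distance $1/32$ of an affine subspace of dimension less than $j$. Its projection there would be $1/16$-separated with diameter at most $1$, forcing $|X_0|\le33^j<e^k$. So we can choose $x_0,\dots,x_j\in X_0$, each at distance more than $1/32$ from the affine hull of its predecessors.

Let $H$ be the span of the vectors $x_l-x_0$. The parallelepiped

$$
\Big\{x_0+\frac1j\sum_{l=1}^jt_l(x_l-x_0):t\in[0,1]^j\Big\}\subset K\cap(x_0+H)
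$$

has $j$-dimensional volume at least $(32j)^{-j}$. A uniform point in it has expected squared distance at most $1/(12j)$ from its center. By Markov's inequality, at least half its volume lies within $1/(2\sqrt j)$ of the center.

A $j$-dimensional ball of radius $t$ has volume at most $(5t/\sqrt j)^j$. Taking $t=1/(640\sqrt j)$, we see that a maximal $t$-separated subset of this central part has at least $4^j/2$ points. Shrink this subset by the factor $\sqrt{j/T}\le1$. It becomes $(a/640)$-separated with diameter at most $a$. By Claim 2 it contains an $(a/1280)$-frame $Y$ with at least $e^{ck}$ pairs.

Claim 1 gives a $1/16$-separated set $X\subset K$ of at least $e^{k/2}$ points whose differences are orthogonal to $H$. Then $(X,Y)$ is a $(1/1280,ck)$-split.

**Part (b).** Put $\delta=\Lambda^{-4}$ and $h=h_K(a)$. By (2), for large $T$,

$$
k\le\ln\mathcal N(K,B/32)\le5h,\qquad\ln\mathcal N(K,aB)\le\Lambda h.
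$$

*Case 1: $h_K(\delta a)\ge3C_0\Lambda h$.* Let $J=K-K$, regarded as a symmetric convex body in its span. Since $\mathcal N(J,2aB)\le e^{2\Lambda h}$, inequality (3) covers the unit ball of this span by $e^{2C_0\Lambda h}$ translates of $2C_0aJ^\circ$.

A largest $\delta a$-cluster of $K$ lies in a ball of radius $4\delta a$. So at least $e^{C_0\Lambda h}\ge e^k$ of its points lie in a single translate of $8C_0\delta a^2J^\circ$. By Claim 2, these points contain a $(\delta a/2)$-frame $Y$ with at least $e^{k/2}$ pairs and diameter at most $4\delta a$.

Let $X$ be $X_0$ shrunk by the factor $\delta$. It is $(\delta/8)$-separated, has diameter at most $\delta$, and its differences lie in $\delta J$. Therefore

$$
|\langle y-y^*,x-x'\rangle|\le16C_0\delta^2a^2\le\kappa(\delta a/8)^2,
$$

and $(X,Y)$ is a $(\delta/8,k/2)$-split.

*Case 2: $h_K(\delta a)<3C_0\Lambda h$.* Take a largest $a$-cluster $Y_0\subset K$ and a point $y_0\in Y_0$. Let $V=(\operatorname{conv}Y_0-y_0)/(4a)$. Then $h_V(\delta)\le h_K(4\delta a)\le h_K(\delta a)$. So (2) gives, for large $T$,

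$$
\ln\mathcal N(V,\delta B)\le3C_0\Lambda h\lceil4\log_2\Lambda\rceil\le\Lambda^2h.
$$

We use the following claim, proved in Section 5.3.

**Claim 3.** *Let $T\ge C$. Let $V$ be the convex hull of a $1/4$-separated set of $e^h$ points. Suppose that $0\in V$, $\operatorname{diam}V\le1$ and $\ln\mathcal N(V,\Lambda^{-4}B)\le\Lambda^2h$. Let $q$ be an integer with $C\le q\le ch/\Lambda^2$.*

*Then there are $\sigma\in[c\Lambda^{-4},1]$, a subspace $H$ of dimension at most $q$, and a $(\sigma/2)$-frame in $V$ with at least $e^{q/10}$ pairs and diameter at most $3\sigma$, such that every difference $y-y^*$ is within distance $\sigma/T$ of $H$.*

Apply it with $q=\lfloor c'k/\Lambda^2\rfloor$, for a sufficiently small absolute constant $c'$. Mapping the frame back to $K$ gives a $2a\sigma$-frame $Y$ of diameter at most $12a\sigma$. Its differences $y-y^*$ are within $4a\sigma/T$ of $H$.

Apply Claim 1 to $X_0$ and $H$, and shrink the result by the factor $\sigma$. This gives a $(\sigma/16)$-separated set $X$ of diameter at most $\sigma$ and size at least $e^{k/2}$, with differences orthogonal to $H$. Hence

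$$
|\langle y-y^*,x-x'\rangle|\le4a\sigma^2/T\le4a^2\sigma^2\le\kappa(a\sigma/16)^2,
$$

and $(X,Y)$ is a $(\sigma/16,q/10)$-split.

In both cases, shrinking if necessary gives the split in (b). ∎

### 5.3 Proof of Claim 3

Step 2 below is a variant of the geometric lemma of Milman and Szarek [9], proved here by Maurey's sampling argument. Step 3 adapts Pisier's method for approximating the projection onto linear functions [10]. We also use Sudakov's inequality, Bernstein's concentration inequality and the usual bounds on Gaussian maxima; see [14].

**Step 1: a Gaussian parametrization.** Let $g$ be a standard Gaussian vector and $\omega=\mathbb E\max_{v\in V}\langle g,v\rangle$. Since $V$ contains $e^h$ points that are $1/4$-separated, Sudakov's inequality gives $\omega\ge c\sqrt h$.

Define $\varphi(g)=\Pi_V(g/\omega)$. This point maximizes $\langle g,v\rangle-\frac\omega2\|v\|^2$ over $V\subset B$. Hence $\langle g,\varphi(g)\rangle\ge\max_V\langle g,v\rangle-\omega/2$, and

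$$
\mathbb E\langle g,\varphi(g)\rangle\ge\omega/2.\tag{10}
$$

Expand $\varphi=\sum_{j\ge0}\varphi_j$ by Hermite degree, so that $\sum_j\mathbb E\|\varphi_j\|^2\le1$. The term $\varphi_0$ is constant, and $\varphi_1(g)=Mg$ with $M=\mathbb E\nabla\varphi$. Since $\varphi$ is $(1/\omega)$-Lipschitz, $\|M\|_{\rm op}\le1/\omega$. For $|t|\le1$, let

$$
U_t\varphi(g)=\mathbb E_{g'}\,\varphi\big(tg+\sqrt{1-t^2}\,g'\big)=\sum_jt^j\varphi_j(g),
$$

where $g'$ is an independent copy of $g$. By convexity, $U_t\varphi$ takes values in $V$.

**Step 2: the linear part is large.** We show that $\|M\|_F\ge c/\Lambda$.

Let $\delta=\Lambda^{-4}$, and fix a $\delta$-net of $V$ with at most $e^{\Lambda^2h}$ points. Consider all averages $x$ of $\Lambda^5$ of the points generating $V$, with repetitions allowed. There are at most $e^{\Lambda^5h}$ of them. For each one, choose a net point $\hat x$ with $\|x-\hat x\|\le\delta$. With the convention $0/0=0$, set

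$$
G_1=\max_x\frac{|\langle g,\hat x-\varphi_0\rangle|}{\|\hat x-\varphi_0\|},\qquad G_2=\max_x|\langle g,x-\hat x\rangle|.
$$

Counting the Gaussian variables in each maximum gives

$$
\mathbb EG_1^2\le C\Lambda^2h,\qquad\mathbb EG_2\le C\delta\sqrt{\Lambda^5h}=C\Lambda^{-3/2}\sqrt h.
$$

Every average $x$ satisfies $\langle g,x-\varphi_0\rangle\le G_1(\|x-\varphi_0\|+\delta)+G_2$. Given $v\in V$, draw $\Lambda^5$ independent points from a distribution on the generators with mean $v$. Their average $x$ has mean $v$ and satisfies $\mathbb E\|x-v\|\le\Lambda^{-5/2}$. Hence, for all $g$ and all $v\in V$,

$$
\langle g,v-\varphi_0\rangle\le G_1\big(\|v-\varphi_0\|+2\Lambda^{-5/2}\big)+G_2.
$$

Substitute $v=U_t\varphi(g)$ with $0<t<1$, and take expectations. By (10), the left side becomes at least $t\omega/2$. On the right, $\mathbb E\|U_t\varphi-\varphi_0\|^2\le t^2\|M\|_F^2+t^4$. Applying Cauchy–Schwarz and dividing by $t\sqrt h$ gives

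$$
c\le C\Lambda\|M\|_F+C\Lambda t+C\Lambda^{-3/2}/t.
$$

Take $t=c''/\Lambda$ with $c''$ a small constant. For large $T$ the last two terms total at most $c/2$, which proves $\|M\|_F\ge c/\Lambda$.

**Step 3: removing the nonlinear part.** Bernstein's polynomial inequality states that $|P'(0)|\le\Lambda\max_{[-1,1]}|P|$ for polynomials $P$ of degree at most $\Lambda$. By the Hahn–Banach and Riesz theorems, there is a signed measure on $[-1,1]$ of total variation at most $1$ that integrates each such $P$ to $P'(0)/\Lambda$.

Replace the negative part of this measure by its reflection in $0$, taken with positive sign, and put any missing mass at $0$. The odd moments do not change. We obtain a probability measure $\nu$ with

$$
\int t\,d\nu=\frac1\Lambda,\qquad\int t^j\,d\nu=0\quad\text{for odd }j\text{ with }3\le j\le\Lambda.
$$

Define

$$
\tau=\frac{\|M\|_F}{1000\Lambda},\qquad\psi=\int U_{\tau t}\varphi\,d\nu(t),\qquad A=\frac\tau\Lambda M,\qquad\sigma=\|A\|_F=1000\tau^2.
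$$

Then $\psi$ takes values in $V$, and $c\Lambda^{-4}\le\sigma\le1$. Its Hermite expansion gives

$$
\psi(\pm g)=\varphi_0\pm Ag+r_0(g)\pm r_1(g),\tag{11}
$$

where $r_0$ contains only even degrees at least $2$, and $r_1$ contains only odd degrees above $\Lambda$. Since $\tau\le1/1000$ and $2^\Lambda\ge T$,

$$
\mathbb E\|r_0\|^2\le\tau^4,\qquad\mathbb E\|r_1\|^2\le\tau^{2\Lambda}\le\tau^4/T^2.\tag{12}
$$

**Step 4: the frame.** There are $N=\lceil e^{q/8}/2\rceil$ unit vectors $\xi_i\in\mathbb R^q$ with $|\langle\xi_i,\xi_j\rangle|\le1/2$ for $i\ne j$. They can be chosen greedily, since each choice excludes at most a $2e^{-q/8}$ fraction of the sphere.

Let $G$ be a $d\times q$ standard Gaussian matrix, and put $g_i=G\xi_i$. Each $g_i$ is a standard Gaussian vector. For a fixed unit vector $\xi$, the variable $\|AG\xi\|^2$ is a weighted sum of independent squared Gaussians, with mean $\sigma^2$. By Bernstein's concentration inequality, it deviates from its mean by more than $\sigma^2/100$ with probability at most

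$$
2\exp\big(-c\|A\|_F^2/\|A\|_{\rm op}^2\big)\le2\exp(-ch/\Lambda^2).
$$

Take a union bound over the at most $N^2$ directions of the vectors $\xi_i$ and $\xi_i\pm\xi_j$, and apply polarization. Since $C\le q\le ch/\Lambda^2$, with probability greater than $1/2$,

$$
\big|\langle Ag_i,Ag_j\rangle-\sigma^2\langle\xi_i,\xi_j\rangle\big|\le\sigma^2/100\qquad\text{for all }i,j.\tag{13}
$$

By (12) and Markov's inequality, with probability at least $1/2$ the average over $i$ of $\|r_0(g_i)\|^2+T^2\|r_1(g_i)\|^2$ is at most $4\tau^4$. Fix a matrix $G$ for which both events hold. Then at least $N/2\ge e^{q/10}$ indices satisfy

$$
\|r_0(g_i)\|\le0.003\sigma,\qquad\|r_1(g_i)\|\le0.003\sigma/T.
$$

For these indices take the pairs $\{\psi(g_i),\psi(-g_i)\}$, and let $H$ be the range of $AG$. By (11), each pair's difference is within $\sigma/T$ of $H$. Each point is within $0.006\sigma$ of the corresponding point $\varphi_0\pm Ag_i$.

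By (13), the points $\varphi_0\pm Ag_i$ have diameter at most $2.01\sigma$. For them, the inner product in the definition of a frame is at most $2(0.51-0.99)\sigma^2=-0.96\sigma^2$. Moving every point by at most $0.006\sigma$ changes this inner product by less than $0.05\sigma^2$. So the chosen pairs form a $(\sigma/2)$-frame of diameter at most $3\sigma$. ∎

## A Proofs of Claims 1 and 2

**Claim 1.** Let $P$ be the orthogonal projection onto $H$, and let $K'=P(\operatorname{conv}X)$. Measure volume in the affine hull of $K'$. For each $x\in X$, the set $\frac{17}{18}Px+\frac1{18}K'$ lies in $K'$ and occupies at least an $18^{-\dim H}\ge e^{-3\dim H}$ fraction of it. So some point $v$ lies in at least $e^{-3\dim H}|X|$ of these sets.

For each corresponding $x$, choose $x'\in\operatorname{conv}X$ such that $(17x+x')/18$ projects to $v$. The resulting points are at mutual distance at least $(17s-8s)/18=s/2$. ∎

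**Claim 2.** Repeatedly remove from $Y_0$ a pair of remaining points at maximal distance. The squared lengths of these pairs lie in $[a^2,\beta^2a^2]$, which is covered by at most $2\beta^2$ intervals of length $a^2/2$. Let $Y$ consist of the pairs in the interval that contains the most of them.

When the first of these pairs was removed, all the others were still present. So $(\operatorname{diam}Y)^2\le\|y-y^*\|^2+a^2/2$ for every $y\in Y$. For $y'\in Y$ with $y'\ne y$, this gives

$$
2\langle y-y^*,y'-y\rangle=\|y'-y^*\|^2-\|y-y^*\|^2-\|y'-y\|^2\le-a^2/2.\qquad∎
$$

## B Proofs of Proposition 2 and the Corollaries

**Proposition 2.** Let $w^\star$ minimize $F$ on $W$. By first order optimality and the sum rule for subgradients, there are $g_z\in\partial f(w^\star,z)$ whose mean $\bar g$ satisfies $\langle\bar g,w-w^\star\rangle\ge0$ on $W$. Following [5], subtract the linear noise and set

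$$
\Delta(w,z)=f(w,z)-f(w^\star,z)-\langle g_z-\bar g,w-w^\star\rangle.
$$

This function is $3$-Lipschitz and takes values in $[0,3]$ on $W$. Its mean over $z$ is the excess risk of $w$. At the output $w_S$ of an $\varepsilon$-ERM, its empirical mean is at most $\varepsilon+\|\frac1m\sum_{z\in S}g_z-\bar g\|$, which has expectation at most $\varepsilon+1/\sqrt m$.

Let $D_S$ be the empirical distribution. Every fixed event $E$ satisfies

$$
\mathbb E\,e^{m(D(E)/2-D_S(E))}=e^{mD(E)/2}\big(1-(1-e^{-1})D(E)\big)^m\le1.
$$

Fix $t>0$ and a smallest $t$-net of $W$. For each net point $v$, let $E_v=\{z:\Delta(v,z)>6t\}$. Jensen's inequality gives

$$
\mathbb E\max_v\big(D(E_v)-2D_S(E_v)\big)\le\frac{2\ln\mathcal N(W,tB)}m.
$$

For a net point $v$ within distance $t$ of $w_S$, we have $\{\Delta(w_S,\cdot)>9t\}\subset E_v\subset\{\Delta(w_S,\cdot)>3t\}$. Therefore

$$
\mathbb E\,D\big(\Delta(w_S,\cdot)>9t\big)\le2\,\mathbb E\,D_S\big(\Delta(w_S,\cdot)>3t\big)+2\min\Big\{1,\frac{\ln\mathcal N(W,tB)}m\Big\}.
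$$

Integrate over $t\in(0,1)$ and multiply by $9$. ∎

**Corollaries 3 and 4.** Let $\Phi=\sup_{0<s\le1}s\min\{h_W(s)/m,1\}$, and let $I$ be the integral in Proposition 2. Two points at distance $1$ form a $1$-cluster, so $(\ln2)/m\le\Phi\le1$. For $\eta=1/\sqrt T$, Theorem 1 and (1) give

$$
\mathcal E_{\rm GD}\ge c\Big(\frac\Phi L+\frac1{\sqrt m}+\frac1{\sqrt T}\Big).\tag{14}
$$

For $t>\Phi$, the definition of $\Phi$ gives $h_W(t)\le m\Phi/t$. By (2),

$$
\ln\mathcal N(W,tB)\le2m\Phi/t\qquad(t>\Phi).\tag{15}
$$

Hence $I\le\Phi+2\Phi\ln(1/\Phi)\le C\Phi\log_2(2m)$. Since $L\le\log_2^6(2m)$, Proposition 2 and (14) give the left inequality of Corollary 3. The right inequality holds because GD is a $(1/\sqrt T)$-ERM.

If $t<e_m$, then $\ln\mathcal N(W,tB)\ge m/3$. So (15) implies $e_m\le6\Phi$, and (14) gives the lower bound in Corollary 4. Finally, the integrand of $I$ is at most $\frac1m|\{k\le m:e_k\ge t\}|$. Thus $I\le\frac1m\sum_{k\le m}e_k$, which gives the upper bound. ∎

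## C Domain Independent Lower Bounds for GD

We prove (1). Recall that $w_0+u/2\in W$.

Take the deterministic loss $-\beta\langle u,w\rangle$, with $\beta=\min\{1,1/(4\eta T)\}$. Each step moves by at most $\eta\beta$, so all iterates stay within distance $1/4$ of $w_0$. Comparing with $w_0+u/2$ shows that the excess risk is at least $\beta/4$. This is the first bound.

For the second, take $f(w,z)=z\langle u,w\rangle$ with $z\in\{-1,1\}$. Consider the two distributions with means $\pm\beta$, where now $\beta=1/(4\sqrt m)$. At every $w\in W$, the two excess risks sum to at least $\beta/2$. The relative entropy between the two laws of the sample is at most $3m\beta^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/2$. So the two expected excess risks sum to at least $\beta/4$, and one of them is at least $1/(32\sqrt m)$. ∎
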